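# The Price of Waves: Lower Bounds on the Worst-Case Design Effect of Snowball Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—Snowball sampling turns a few random seeds into many observed nodes. We ask whether some network makes these nodes as informative as a simple random sample of the same size, for all node features at once. Let the network have $n$ nodes, and let each of $m$ seeds reveal a patch of mean size $k\to\infty$. If $mk^j=o(n)$ for a fixed integer $j\ge1$, we prove that the worst-case design effect for estimating a mean is at least $4\cos^2(\pi/(j+2))-o(1)$. This holds on every network for weighted means with nonnegative weights. When patch sizes are concentrated, it holds for every estimator, even one that knows the whole network. The values 1, 2 and 3 (for $j=1,2,4$) and the limiting value 4 are best possible.

We also study the normal interval that treats the sampled nodes as independent. Suppose all patches have the same size $k\to\infty$ and $mk=o(n)$. At confidence levels of 95% or more, uniform validity over features with bounded fourth moment requires widening this interval by a factor $\sqrt2$. On suitable networks this factor suffices.

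**Index Terms**—Snowball sampling, uncertainty quantification, design effect, minimax lower bound, Alon–Boppana bound.

## 1 Introduction

On a large social network, uniformly random users are hard to obtain, while the neighbors of a known user are easy to list. Snowball designs exploit this by drawing a few seeds and collecting everything within a few waves of them. An uncertainty statement based on such data depends on how many independent observations the collected nodes are worth.

The GraphBoot method of Akcora et al. [1] suggests an optimistic answer. Its consistency proof argues that, when degrees are concentrated, a snowball design approaches a rejective (maximum entropy) design as the sample grows and the sampling fraction vanishes. In one of its simulations, 20 seeds and two waves give about 200 nodes and an interval of width 0.58. A simple random sample (SRS) of 200 nodes gives width 0.59.

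Such performance clearly cannot be guaranteed on a network with isolated communities. One might hope to secure it by assuming a well-connected network, improving the weights, or abandoning weighted means altogether. We therefore let the analyst choose the network, the number of waves and the estimator. Only the feature is worst case, as it must be for a nonparametric guarantee.

Let $n$, $m$ and $k$ denote the number of nodes, the number of seeds and the mean patch size, with $k\to\infty$. Put
$$D_j=4\cos^2\frac{\pi}{j+2},\qquad\text{so that}\quad D_1=1,\quad D_2=2,\quad D_4=3,\quad D_j\uparrow4 .$$
Our contributions are the following.

- If patch sizes are concentrated and $mk^j=o(n)$, every estimator has worst-case design effect at least $D_j-o(1)$. Corresponding bounds hold for confidence intervals and binary features (Theorem 1). In particular, when $k=(n/m)^{o(1)}$, the sample is worth at most a quarter of its size in the worst case.
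- For nonnegative weighted means, which include the GraphBoot estimator, the same design effect bound holds without concentration (Theorem 2).
- With equal patch sizes and $mk=o(n)$, the SRS interval around the pooled mean is never uniformly valid at levels of 95% or more. It must be widened by $\sqrt2$, even on networks where its variance formula is correct (Theorem 3).
- Explicit networks attain the design effects 1, 2, 3 and 4, and the factor $\sqrt2$ (Theorems 4–6).

Section 2 reviews earlier work and Section 3 sets up the problem. Section 4 proves the lower bounds, Section 5 gives the matching networks, and Section 6 concludes.

## 2 Related Work

Our results connect two fields, inference from network samples and extremal spectral graph theory.

**Inference from network samples.** GraphBoot builds on the patch bootstrap of Thompson et al. [2] and on Hájek's theory of rejective sampling [3]. Goel and Salganik [4] found large design effects in simulations of respondent-driven sampling. Rohe [5] determined a spectral threshold for the design effect in a Markov referral model, and Roch and Rohe [6] overcame it by generalized least squares. Chierichetti and Haddadan [7] proved query lower bounds, up to constant factors, on specially constructed graphs. J. Chen [9] recently showed that low-order inclusion probabilities do not determine asymptotic normality.

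The closest statistical framework is that of Chen, Valiant and Valiant [8], in which the design is known and the data are worst case. They compute nearly optimal weighted estimators for a given design, and they ask how network structure governs the optimal error of snowball sampling. We bound that error on the most favorable networks.

**Spectral lower bounds.** The constant 4 comes from the Alon–Boppana theorem, and our radial test functions follow Nilli [10] and Friedman [11]. Cioabă, Koolen and Nozaki [12] bound the order of a regular bipartite graph in terms of its second eigenvalue, with generalized polygons as extremal cases. The constants $D_j$ correspond to their thresholds. Srivastava and Trevisan [13] and Chen, Shi and Trevisan [14] treat nonnegative weights and irregular degrees. The square roots of walk probabilities in Theorem 2 are adapted from [13]. Gaussian fields and vector colorings resembling Lemma 1 appear in [15], [16] for graphs of large girth.

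These spectral results concern a single matrix, which in our setting means fixed weights for each patch. A general estimator can be nonlinear, and can let the weights in one patch depend on all the other seeds. This changes the answer: Theorem 5 achieves design effect 1 on networks with $n$ arbitrarily large compared with $k$. The governing parameter is $n/m$ rather than $n$. To our knowledge, sharp bounds over both networks and estimators were not previously available.

## 3 Problem Statement and Preliminaries

**Network.** Let $\mathcal G=(N,E)$ be a finite undirected graph with $n=|N|$. A feature is a vector $f\in\mathbb R^N$, and the target is its mean $\theta=n^{-1}\sum_vf_v$. Let $\mathcal F$ be the set of features with $n^{-1}\sum_v(f_v-\theta)^2\le1$. We call $f\in\mathcal F$ *tame* if also $n^{-1}\sum_v(f_v-\theta)^4\le4$. Under SRS the central limit theorem applies uniformly to tame features of variance 1, so a lower bound for tame features is not caused by heavy tails.

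**Seeds and waves.** With $d$ waves, the *patch* $B(s)$ consists of the nodes within distance $d$ of $s$. Note that $v\in B(s)$ if and only if $s\in B(v)$. Write $k_s=|B(s)|$ and $k=n^{-1}\sum_sk_s$. Patch sizes are *concentrated* if $n^{-1}\sum_s|k_s-k|=o(k)$.

The seeds $s_1,\dots,s_m$ are independent and uniform on $N$. The sample is $S=\bigcup_iB(s_i)$. Its expected size, counted with multiplicity, is $l=mk$.

**Estimators.** An *estimator* $T$ is any measurable, possibly randomized, function of $\mathcal G$, the seeds and $(f_v)_{v\in S}$. A confidence interval may use the same information. A *nonnegative weighted mean* is an estimator $\sum_{v\in S}p_vf_v$, where $p_v\ge0$, $\sum_vp_v=1$, and $p$ does not depend on $f$. The modified Hájek estimator of [1] has this form. The worst-case *design effect* is
$$\operatorname{Deff}(T)=l\,\sup_{f\in\mathcal F}\mathbb E(T-\theta)^2 .$$
The corresponding quantity for the mean of $l$ independent uniform nodes is 1.

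**Conventions.** Limits are taken along sequences with $n\to\infty$, and $m$ and $d$ may vary. Constants $C$ depend only on parameters declared fixed. We write $\Phi$ for the standard normal distribution function and $z=\Phi^{-1}(1-\alpha/2)$.

**Patch graph and levels.** The *patch graph* is bipartite. Its two sides are copies of $N$, called the seed side and the node side, and $s$ is joined to $v$ when $v\in B(s)$. Both copies of $u$ have degree $k_u$. In this graph, $s$ always denotes a vertex of the seed side and $v$ a vertex of the node side.

Fix $j\ge1$. A level $t\in\{0,\dots,j\}$ belongs to the seed side if $t\equiv j\pmod 2$, and to the node side otherwise. Put
$$c_t=\frac{2}{\sqrt{j+2}}\sin\frac{(t+1)\pi}{j+2}.$$
Then $c_{-1}=c_{j+1}=0$, $\sum_{t=0}^jc_t^2=2$, and $c_{t-1}+c_{t+1}=\sqrt{D_j}\,c_t$. Multiplying the last identity by $c_t$ and summing over either parity gives
$$\sum_{t\equiv j}c_t^2=\sum_{t\not\equiv j}c_t^2=1,\qquad\sum_{t=0}^{j-1}c_tc_{t+1}=\sqrt{D_j}.\tag{1}$$

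## 4 Lower Bounds for Node Feature Estimation

We construct random features whose local fluctuations imitate a shift of the population mean. To deceive every estimator, a fluctuation must raise all nodes of a patch by the same amount. Short cycles make the usual radial functions uneven on a patch. The following lemma repairs this by starting additional radial functions wherever cycles have caused a deficit.

**Lemma 1 (Equal correlation on all edges).** *Fix $j\ge1$. Let $H$ be a finite bipartite graph with a seed side and a node side, and with degrees at most $K$, where $K\ge2$. There are nonnegative unit vectors $x_u$, one for each vertex, and a number $\rho\ge\sqrt{D_j(K-1)}/K$ such that:*

*(a) $\langle x_s,x_v\rangle=\rho$ for every edge $sv$;*

*(b) $\langle x_s,x_v\rangle\le CK^{-1/2}$ for all $s$ and $v$;*

*(c) $\sum_{s'}\langle x_s,x_{s'}\rangle\le CK^j$, $\ \sum_s\langle x_s,x_v\rangle\le CK^{j-1/2}$, and $\sum_{v'}\langle x_v,x_{v'}\rangle\le CK^{j-1}$.*

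*Proof.* Let $\nu_0=1$ and $\nu_t=K(K-1)^{t-1}$ for $t\ge1$. The coordinates are the pairs $r=(o,b)$, where $0\le b\le j$ and $o$ is a vertex on the side of level $b$. Define the height
$$h_r(u)=b+\operatorname{dist}_H(o,u).$$
Since $H$ is bipartite, finite heights of adjacent vertices differ by exactly one.

We choose weights $\mu(r)\ge0$ so that, for $0\le t\le j$,
$$\mu\{r:h_r(u)=t\}=\nu_t\quad\text{for every }u\text{ on the side of level }t.\tag{2}$$
Condition (2) at level $t$ involves only coordinates with $b\le t$. If it holds up to level $t$, then every edge $uu'$ with $u$ on the side of level $t$ satisfies
$$\mu\{r:h_r(u)=t,\ h_r(u')=t+1\}=(K-1)^t.\tag{3}$$
Indeed, this is clear for $t=0$. For $t\ge1$, the coordinates with $h_r(u)=t$ and $h_r(u')=t-1$ have weight $(K-1)^{t-1}$ by induction, and $\nu_t-(K-1)^{t-1}=(K-1)^t$.

Start with $\mu(o,0)=1$. Suppose (2) holds up to level $t<j$, and let $u'$ lie on the side of level $t+1$. A coordinate with $b\le t$ that gives $u'$ height $t+1$ gives some neighbor of $u'$ height $t$. By (3), such coordinates have total weight at most $K(K-1)^t=\nu_{t+1}$. Let $\mu(u',t+1)$ be the deficit. This coordinate gives height $t+1$ only to $u'$, so (2) now holds at level $t+1$.

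Set $x_u(r)=c_t\sqrt{\mu(r)/\nu_t}$ if $t=h_r(u)\le j$, and $x_u(r)=0$ otherwise. These are unit vectors by (1) and (2). By (3), the inner product on every edge is
$$\rho=\sum_{t=0}^{j-1}c_tc_{t+1}\frac{(K-1)^t}{\sqrt{\nu_t\nu_{t+1}}}\ \ge\ \sqrt{D_j}\,\frac{\sqrt{K-1}}K .$$
This proves (a).

Vertices on opposite sides have heights $t\ne t'$. The coordinates giving them these heights have weight at most $\min(\nu_t,\nu_{t'})$, and so contribute at most $C(K-1)^{-1/2}$. This proves (b).

Finally, each coordinate gives height $t$ to at most $\nu_t$ vertices. Together with (2), this yields
$$\sum_sx_s(r)\le C\sqrt{\mu(r)}\,K^{j/2},\qquad\sum_r\sqrt{\mu(r)}\,x_s(r)\le CK^{j/2}.$$
On the node side the same bounds hold with $j-1$ in place of $j$. Combining them gives (c). □

**Arbitrary estimators.** We use these vectors as the loadings of a Gaussian feature.

**Theorem 1 (All estimators and intervals).** *Fix $j\ge1$ and $\alpha\in(0,1)$. Let $K\ge2$ be integers such that*
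$$n^{-1}\sum_s(k_s-K)_+=o(K),\qquad mK^j=o(n),$$
*and put $\omega^2=D_j(K-1)/(mK^2)$.*

*(i) Every estimator has mean squared error at least $(1-o(1))\omega^2$ on some tame feature.*

*(ii) Every interval with coverage at least $1-\alpha-o(1)$, uniformly over tame features, has expected length at least $(2z-o(1))\omega$ on some tame feature.*

*(iii) If $mK\to\infty$, every estimator has mean squared error at least $(1-o(1))\omega^2/(2\pi)$ on some $\{0,1\}$-valued feature.*

*In particular, if patch sizes are concentrated, $k\to\infty$ and $mk^j=o(n)$, then every estimator has $\operatorname{Deff}\ge D_j-o(1)$.*

*Proof.* Put $\varepsilon=mK^j/n$, and note that $1/2\le mK\omega^2\le4$. Deleting at most $2\sum_s(k_s-K)_+=o(nK)$ edges of the patch graph leaves a graph $H$ with degrees at most $K$. Apply Lemma 1 to $H$.

Fix $\eta\in(0,1/2)$ and let $\beta=\sqrt{1-2\eta}$. Independently of the seeds, draw
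$$f_v=\tau+\beta\langle x_v,\xi\rangle+\sqrt\eta\,\zeta_v .$$
Here $\xi$ and $\zeta$ are standard Gaussian vectors, $\tau\sim N(0,\Lambda)$, and the three are independent. Take $\Lambda=n$ for (i) and (ii), and $\Lambda=\omega$ for (iii). In both cases $1/\Lambda=o(\omega^{-2})$.

*The population.* The variables $f_v-\tau$ have variance $1-\eta$. By (c), their correlations are nonnegative with average $O(K^{j-1}/n)=o(\omega^2)$. Hence
$$\theta-\tau=o_P(\omega).\tag{4}$$
Gebelein's inequality [17] states that square-integrable functions of two jointly Gaussian variables have absolute correlation at most that of the variables. So the population averages of $(f_v-\tau)^2$ and $(f_v-\tau)^4$ converge in probability to $1-\eta$ and $3(1-\eta)^2$. With (4), this shows that $f$ is tame with probability tending to 1.

*The sample.* Given the seeds and the observed values, $\tau$ is Gaussian with precision $1/\Lambda+\mathbf1^\top\Sigma^{-1}\mathbf1$, where $\Sigma$ is the covariance matrix of $(f_v-\tau)_{v\in S}$. By the formula for least-norm solutions, $\mathbf1^\top\Sigma^{-1}\mathbf1$ is the minimum of $\|a\|^2+\|a'\|^2$ subject to
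$$\beta\langle x_v,a\rangle+\sqrt\eta\,a'_v=1\qquad(v\in S).\tag{5}$$
Take $a=(\beta\rho)^{-1}\sum_ix_{s_i}$, and let (5) define $a'$. The nonnegative sum $\sum_{i\ne i'}\langle x_{s_i},x_{s_{i'}}\rangle$ has mean at most $C\varepsilon m$ by (c). Therefore
$$\|a\|^2=(1+o_P(1))\frac{m}{\beta^2\rho^2}\le\frac{1+o_P(1)}{\beta^2\omega^2}.$$

For $v\in B(s_i)$ we have
$$\sqrt\eta\,a'_v=\Big(1-\frac{\langle x_{s_i},x_v\rangle}{\rho}\Big)-\sum_{i'\ne i}\frac{\langle x_{s_{i'}},x_v\rangle}{\rho}.$$
The first term vanishes on edges of $H$ by (a), and is bounded by $C$ on deleted edges by (b). The expected number of pairs $(i,v)$ for which $s_iv$ was deleted is $o(mK)$.

Given $s_i$, the second term is a sum of independent variables in $[0,C]$ with total mean at most $C\varepsilon$, by (b) and (c). Its second moment is therefore $O(\varepsilon)$. Since $k\le(1+o(1))K$, summing over $i$ and $v\in B(s_i)$ gives $\mathbb E\|a'\|^2=o(mK)$.

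Thus the posterior standard deviation of $\tau$ is at least
$$(\beta-o_P(1))\,\omega.\tag{6}$$

*Part (i).* Among intervals of a given length, a Gaussian law gives most mass to the centered one. So (4) and (6) imply, for every $y>0$,
$$\liminf\Pr\{|T-\theta|>y\omega,\ f\text{ tame}\}\ge2\Phi(-y/\beta).$$
Integrating against $2y\,dy$ and using Fatou's lemma gives
$$\liminf\ \omega^{-2}\,\mathbb E[(T-\theta)^2\mathbf 1_{\rm tame}]\ge\beta^2.$$
The supremum of the risk over tame features is at least this average. Let $\eta\to0$.

*Part (ii).* Let $I$ be the interval. Fix $\delta>0$ and $0<\beta'<\beta$, and put $g(y)=2\Phi(y/(2\beta'))-1$, which is increasing and concave for $y\ge0$. By (4), enlarging $I$ by $\delta\omega$ at each end gives an interval that contains $\tau$ with probability at least $1-\alpha-o(1)$. By (6) and Jensen's inequality,
$$1-\alpha-o(1)\le\mathbb E\,g\big(|I|\mathbf1_{\rm tame}/\omega+2\delta\big)\le g\big(\mathbb E[|I|\mathbf1_{\rm tame}]/\omega+2\delta\big).$$
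Hence $\mathbb E[|I|\mathbf1_{\rm tame}]\ge(2\beta'z-2\delta-o(1))\omega$. Let $\delta\to0$, $\beta'\to\beta$ and $\eta\to0$.

*Part (iii).* Use the feature $\mathbf1\{f_v>0\}$. Its observed values are functions of the observed values of $f$. By Gebelein's inequality and $\tau^3=O_P(\omega^{3/2})$, its population mean is
$$\Phi\Big(\frac{\tau}{\sqrt{1-\eta}}\Big)+o_P(\omega)=\frac12+\frac{\tau}{\sqrt{2\pi(1-\eta)}}+o_P(\omega).$$
Now repeat the argument for (i).

The last assertion follows from (i) with $K=\lceil k\rceil$. □

The worst-case SRS error for a binary feature is $1/(4l)$. For concentrated, growing patches, part (iii) therefore gives a loss of at least $2D_j/\pi$, which tends to $8/\pi\approx2.55$.

**Example 1.** *Take 20 seeds, with patches of at most 10 nodes, and let $n\to\infty$. Every fixed $j$ is then allowed, so the worst-case mean squared error is at least $4\cdot9/(20\cdot100)-o(1)=0.018-o(1)$. The sample may contain 200 nodes, but no such network and no estimator can guarantee the accuracy of 56 independent ones.*

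**Unequal patches.** Social networks often have very uneven patch sizes. For nonnegative weights the equalities (5) can be replaced by inequalities, and then only the mean patch size matters.

**Theorem 2 (All networks).** *Fix $j\ge1$. If $k\to\infty$ and $mk^j=o(n)$, then every nonnegative weighted mean has $\operatorname{Deff}\ge D_j-o(1)$.*

*Proof.* Let $(y_v)_{v\in N}$ be vectors with mean $\bar y$, and put $Y=n^{-1}\sum_v\|y_v\|^2$. Treating each coordinate as a feature gives
$$\mathbb E\Big\|\sum_vp_vy_v-\bar y\Big\|^2\le Y\operatorname{Deff}/l.$$
Suppose a random vector $a$ satisfies $\langle a,y_v\rangle\ge1$ for all $v\in S$, and $\mathbb E\langle a,\bar y\rangle=o(1)$. Since $p$ is a probability vector, the Cauchy–Schwarz inequality gives
$$\operatorname{Deff}\ge\frac{(1-o(1))\,l}{Y\,\mathbb E\|a\|^2}.\tag{7}$$
We construct such vectors.

Fix $\eta\in(0,1)$. Call $u$ *heavy* if $k_u>k/\eta^2$, and *light* otherwise. At most $\eta^2n$ nodes are heavy. Let $H$ be the patch graph restricted to light vertices, and put $\kappa_u=k_u+\eta k$. Let $P$ be the walk that moves from $u$ to each neighbor in $H$ with probability $1/\kappa_u$, and otherwise stays at $u$. Define unit vectors by
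$$x_u(r)^2=\sum_tc_t^2P^t(u,r),\qquad x_u(r)\ge0,$$
where the sum is over the levels on the side of $u$.

Consider an edge $sv$ of $H$. Let $A_t$ be the time-$t$ distribution of the walk from $s$, restricted to the event that its first step is not to $v$, with $A_0=\delta_s$. Define $A'_t$ in the same way with $s$ and $v$ exchanged. Each has mass at least $1-1/(\eta k)$. Conditioning on the first step gives, coordinatewise,
$$x_s^2\ge\sum_{t\equiv j}c_t^2A_t+\sum_{t\not\equiv j}\frac{c_{t+1}^2}{\kappa_s}A'_t,\qquad x_v^2\ge\sum_{t\equiv j}\frac{c_{t+1}^2}{\kappa_v}A_t+\sum_{t\not\equiv j}c_t^2A'_t .$$
Put $\gamma=D_j^{-1/2}\sum_{t\not\equiv j}c_tc_{t+1}\in[0,1]$ and $\psi=(1-1/(\eta k))\sqrt{D_j}$. Apply the Cauchy–Schwarz inequality in each coordinate, then (1), then the weighted AM–GM inequality. This gives
$$\langle x_s,x_v\rangle\ge\psi\big(\gamma\kappa_s^{-1/2}+(1-\gamma)\kappa_v^{-1/2}\big)\ge\psi\,\kappa_s^{-\gamma/2}\kappa_v^{-(1-\gamma)/2}.$$

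For light vertices set
$$g_s=\psi^{-1}\sqrt k\,(\kappa_s/k)^{\gamma/2}x_s,\qquad w_v=(\kappa_v/k)^{(1-\gamma)/2}x_v,$$
and for heavy vertices set $g_s=0$ and $w_v=0$. Then $\langle g_s,w_v\rangle\ge1$ on the edges of $H$. By Jensen's inequality, the averages of $\|g_s\|^2$ and $\|w_v\|^2$ over $N$ are at most $(1+\eta)k/\psi^2$ and $1+\eta$.

Each coordinate is nonzero in at most $Ck^j$ of the $g_s$ and in at most $Ck^{j-1}$ of the $w_v$. So their means satisfy
$$\|\bar g\|^2\le Ck^{j+1}/n,\qquad\|\bar w\|^2\le Ck^{j-1}/n.\tag{8}$$

Let $Z$ be the set of heavy seeds drawn, and let $e_v$ denote a standard basis vector. In an orthogonal sum of three spaces, define
$$y_v=\Big(w_v,\ \ \eta^{-1/2}\mathbf1\{v\text{ heavy}\}e_v,\ \ \sqrt{\eta/k}\,\mathbf1_{B(v)}\Big),$$
$$a=\Big(\sum_ig_{s_i},\ \ \sqrt\eta\,\mathbf1_S,\ \ \sqrt{k/\eta}\,\mathbf1_Z\Big).$$
All entries are nonnegative. For $v\in B(s_i)$, one component contributes at least 1 to $\langle a,y_v\rangle$. It is the first if both vertices are light, the second if $v$ is heavy, and the third if $s_i$ is heavy.

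We have $Y\le1+3\eta$, and (8) gives
$$\mathbb E\langle a,\bar y\rangle\le m\|\bar g\|\|\bar w\|+2l/n=o(1),$$
$$\mathbb E\|a\|^2\le\frac{(1+\eta)l}{\psi^2}+m^2\|\bar g\|^2+2\eta l=\Big(\frac{1+\eta}{D_j}+2\eta+o(1)\Big)l .$$
Substitute in (7) and let $\eta\to0$. □

Theorems 1 and 2 also hold for seeds drawn without replacement, as in [1]. The leading terms involve one seed at a time. The error terms are expectations of nonnegative functions of at most three seeds, and these increase by at most a constant factor.

**The pooled interval.** When $mk^2$ is not small compared with $n$, the bounds above permit design effect 1. We show that the SRS normal approximation fails nonetheless. Suppose all patches have size $k$, and let
$$\hat\theta=\frac1l\sum_{i=1}^m\sum_{v\in B(s_i)}f_v .$$
For a feature of variance 1, treating the $l$ values as independent leads to the interval $\hat\theta\pm z/\sqrt l$.

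**Theorem 3 (Necessary widening).** *Suppose all patches have size $k$, with $k\to\infty$ and $mk=o(n)$. For fixed $0<\alpha\le0.05$ and $0<c<\sqrt2$,*
$$\liminf\ \sup_{f\text{ tame}}\Pr\{|\hat\theta-\theta|>cz/\sqrt l\}>\alpha .$$

*Proof.* We have $m/k=(l/n)(n/k^2)$. After passing to a subsequence, we may therefore assume that $k^2=o(n)$ or that $m=o(k)$.

Let $M$ be the symmetric matrix $M_{sv}=\mathbf1\{v\in B(s)\}$, and let $G=M^2/k$. Then $G$ is nonnegative, with unit diagonal and row sums $k$. Fix $\beta\in(c/\sqrt2,1)$ and take $f=\beta M\xi/\sqrt k$, where the $\xi_s$ are independent and symmetric with variance 1. Writing $G_s$ for a row of $G$,
$$\sqrt l\,(\hat\theta-\theta)=\beta\langle w,\xi\rangle,\qquad w=m^{-1/2}\sum_i\Big(G_{s_i}-\frac kn\mathbf1\Big).$$
If $k^2=o(n)$, let $\xi_s$ be Gaussian. Otherwise $m=o(k)$, and we put $\lambda=1/(2z^2)$. In that case let $\xi_s$ take each of the values $\pm\sqrt{m/\lambda}$ with probability $\lambda/(2m)$, and be zero otherwise.

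In both cases $f$ is tame with probability tending to 1. Indeed, its covariances $\beta^2G_{uv}$ are nonnegative with average $\beta^2k/n\to0$. Its joint cumulants of order $3\le p\le8$ vanish in the first case and are $O((m/k)^{p/2-1})=o(1)$ in the second. By the moment–cumulant formula, the population averages of $f_v$, $f_v^2$ and $f_v^4$ converge in probability to $0$, $\beta^2$ and $3\beta^4$. It thus suffices to bound the miss probability averaged over $\xi$.

*Case $k^2=o(n)$.* Let $U_s=\{s'\ne s:G_{ss'}>0\}$, so that $|U_s|\le k^2$. Put $g_s=e_s+k^{-1}\mathbf1_{U_s}$. Then $\|g_s\|^2\le2$ and $\langle g_s,G_s\rangle=2-1/k$. The matrix $\Gamma$ with rows $g_s$ is symmetric and nonnegative, with row sums at most $k+1$.

Let $a=m^{-1/2}\sum_i(g_{s_i}-\bar g)$, where $\bar g$ is the mean row. Expand $\|a\|^2$ and $\langle a,w\rangle$ as double sums over $i,i'$. The terms with $i=i'$ contribute at most $2+O(k^2/n)$ to the first, and $2-1/k+O(k^2/n)$ to the second.

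The vectors being summed are centered and independent for different $i$. So in each expansion the terms with $i\ne i'$ have a sum with second moment at most
$$2n^{-2}\|\Gamma\|_F^2\max(\|\Gamma\|,\|G\|)^2\le4(k+1)^2/n\to0.$$
Consequently $\|w\|\ge\langle a,w\rangle/\|a\|\ge\sqrt2-o_P(1)$. The miss probability is at least $2\Phi(-cz/(\beta\sqrt2))-o(1)$, and this constant exceeds $\alpha$.

*Case $m=o(k)$.* Here $m^2=o(n)$, so the seeds are distinct with probability tending to 1. Given distinct seeds, some $\xi_{s_i}$ is nonzero with probability at least $1-e^{-\lambda}$. Since $w_{s_i}\ge m^{-1/2}(1-l/n)$, the corresponding term of $\beta\langle w,\xi\rangle$ has absolute value at least $\beta\sqrt2\,z(1-l/n)$. This exceeds $cz$ for large $n$.

Whatever the other terms are, at least one sign of this term makes the total at least as large in absolute value. So the miss probability is asymptotically at least
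$$\frac{1-e^{-\lambda}}2\ge\frac{\lambda}{2(1+\lambda)}=\frac1{4z^2+2}.$$
At $\alpha=0.05$ this exceeds $0.057$. The logarithmic derivative of $(4z^2+2)\Phi(-z)$ is less than $2/z-z$, which is negative for $z>\sqrt2$. So the bound exceeds $\alpha=2\Phi(-z)$ for all $\alpha\le0.05$. □

## 5 Networks That Attain the Bounds

### 5.1 Ramanujan Networks

Call a $(q+1)$-regular graph *Ramanujan* if its adjacency matrix $A$ has norm at most $2\sqrt q$ on vectors of mean zero. For each prime $q\equiv1\pmod4$ there are arbitrarily large Ramanujan Cayley graphs [18], and in these all patches have the same size. The estimator below is the classical Chebyshev filter.

**Theorem 4 (The constant 4).** *On a $(q+1)$-regular Ramanujan graph with $q\ge2$, for all $m,d\ge1$, some estimator has $\operatorname{Deff}\le4(q+1)/(q-1)$. For $d=1$ it is a nonnegative weighted mean.*

*Proof.* Let $\mathsf T_d$ be the Chebyshev polynomial of the first kind, and put
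$$W=\mathsf T_d\Big(\frac A{2\sqrt q}\Big)\Big/\mathsf T_d\Big(\frac{q+1}{2\sqrt q}\Big).$$
This matrix is symmetric, satisfies $W\mathbf1=\mathbf1$, and has row $s$ supported on $B(s)$. The denominator equals $(q^{d/2}+q^{-d/2})/2$, so $W$ has norm at most $2q^{-d/2}$ on vectors of mean zero. Thus $m^{-1}\sum_i(Wf)_{s_i}$ is unbiased, with variance at most $4q^{-d}/m$ on $\mathcal F$. Finally, $k\le q^d(q+1)/(q-1)$. □

**Example 2.** *Take two waves, the usual choice in [1], on Ramanujan graphs of girth at least five. The pooled mean uses the matrix $A^2+A-qI$. By the Alon–Boppana theorem, its design effect tends to $(3q+2\sqrt q)^2/k$ as $n\to\infty$, which is about 9 for large $q$. Theorem 4 uses relative weights 1 on the second wave, 0 on the first, and $-(q-1)$ on the seed. This lowers 9 to about 4. By Theorem 1, no estimator does asymptotically better when $m=o(n)$.*

### 5.2 Generalized Polygons

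For $j\in\{1,2,4\}$ and each prime power $q$, there is a generalized $(j+2)$-gon of order $(q,q)$. Its incidence graph is bipartite and $(q+1)$-regular, with $n_0=1+q+\dots+q^{j+1}$ vertices on each side. The second singular value of its incidence matrix is $\sqrt{D_jq}$ [12], [19].

**Theorem 5 (The constants 1, 2 and 3).** *Let $j\in\{1,2,4\}$, and let the network consist of one or more disjoint copies of this incidence graph. Take $d=1$, so that $k=q+2$. If $q\to\infty$ and $mk^{j+1}/(n\log k)\to\infty$, then some nonnegative weighted mean has $\operatorname{Deff}\le D_j+o(1)$.*

These networks therefore match Theorems 1 and 2 whenever $k^j\ll n/m\ll k^{j+1}/\log k$.

*Proof.* Regard each side of each copy as a stratum. There are $R=n/n_0\ge2$ strata, and $\lambda=m/R$ satisfies $\lambda/\log k\to\infty$. Let $m_r$ be the number of seeds in stratum $r$, and let $O$ be the number of strata with $m_r>0$.

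For each seed, take the mean of $f$ over its neighbors. Average these values within each occupied stratum, and let $T$ be the average of the $O$ results.

Let $\theta_r$ and $\sigma_r^2$ be the mean and variance of $f$ on the side opposite to stratum $r$. A seed in stratum $r$ gives an unbiased estimate of $\theta_r$, with variance at most $D_jq\sigma_r^2/(q+1)^2$. For $f\in\mathcal F$, both the average of the $\sigma_r^2$ and the variance of the $\theta_r$ are at most 1. The counts $m_r$ are exchangeable, so
$$\mathbb E(T-\theta)^2\le\frac{D_jq}{(q+1)^2}\,\mathbb E\Big[\frac1{O^2}\sum_{m_r>0}\frac1{m_r}\Big]+\mathbb E\Big[\frac{R-O}{O(R-1)}\Big].\tag{9}$$
Both bracketed quantities are at most 1. The event $O\le R/2$ has probability at most $2^{R-m}=o(1/(mk))$, and may be ignored.

Since $\mathbb E(R-O)\le Re^{-\lambda}$, the event $O>R/2$ contributes at most $4\lambda e^{-\lambda}/m=o(1/(mk))$ to the second expectation. On the same event, $O^{-2}\le R^{-2}(1+6(R-O)/R)$. Also, the inequality $1/y\le1/(y+1)+3/((y+1)(y+2))$ for $y\ge1$ gives
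$$\mathbb E[m_r^{-1};\,m_r>0]\le\lambda^{-1}+3\lambda^{-2}.$$
So this event contributes at most $(1+3/\lambda+6\lambda e^{-\lambda})/m$ to the first expectation. Hence (9) is at most $(D_j+o(1))/l$. □

### 5.3 Polarity Networks

For $q$ an odd power of 2, the symplectic generalized quadrangle has a polarity [20]. Its incidence matrix can therefore be written as a symmetric matrix $A$ of order $n=q^3+q^2+q+1$. This matrix has row sums $q+1$, exactly $q^2+1$ diagonal ones, and norm $\sqrt{2q}$ on vectors of mean zero.

**Theorem 6 (The factor $\sqrt2$).** *There are networks and seed counts, with $d=1$, equal patch sizes $k\to\infty$ and $mk=o(n)$, such that for every fixed $\alpha\in(0,1)$,*
$$\limsup\ \sup_{f\text{ tame}}\Pr\{|\hat\theta-\theta|>\sqrt2\,z/\sqrt l\}\le\alpha .$$

*Proof.* Remove the loops from the graph of $A$. Using new edges, add a cycle through the $q^2+1$ vertices that had loops, and a perfect matching on the other $q^3+q$ vertices. Both exist for large $q$, by Dirac's theorem applied to the complement on each set. The result is $(q+2)$-regular, so $k=q+3$, and its patch matrix $M$ satisfies $\|M-A\|\le4$. Take $m=\lceil q^{3/2}\rceil$, so that $k=o(m)$ and $mk=o(n)$.

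Let $L=(M-(k/n)\mathbf1\mathbf1^\top)/\sqrt k$. Then $\|L\|_{2\to2}\le\sqrt2+o(1)$ and $\|L\|_{\infty\to\infty}\le2\sqrt k$. Riesz–Thorin interpolation gives $\|L\|_{4\to4}\le Ck^{1/4}$.

For tame $f$, put $X_i=(L(f-\theta\mathbf1))_{s_i}$. These variables are independent, identically distributed and centered, with $\mathbb EX_i^2\le2+o(1)$ and $\mathbb EX_i^4\le Ck=o(m)$. Moreover,
$$\sqrt l\,(\hat\theta-\theta)=m^{-1/2}\sum_iX_i.$$
Given any sequence of tame features, pass to a subsequence on which the variance converges. By Lyapunov's theorem, or Chebyshev's inequality if the limit is zero, this sum converges to a centered normal law of variance at most 2. The claim follows. □

## 6 Conclusion

When patches grow and $mk^2=o(n)$, no assumption on the network gives a GraphBoot-type weighted mean the worst-case accuracy of an SRS of the same size. At least half of the sample is lost, and at least three quarters when $k=(n/m)^{o(1)}$. For concentrated patch sizes, the same holds for every estimator. These are statements about guarantees over all features, and they do not contradict good performance on particular features such as those simulated in [1].

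Two questions remain open. We do not know whether $D_j$ is attained for $j=3$ or for finite $j\ge5$. We also do not know whether Theorem 2 extends to signed or nonlinear estimators when patch sizes are not concentrated.
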